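\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\sign}{sign}

\title{Full Stability without Separability:\\ Approximation Thresholds in Weighted Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full stability, introduced by Castera, Fixary and Laraki (2026), lets a coalition raise the weight of its link while its members lower their other links. These authors prove existence for separable concave payoffs with positive externalities, on bipartite graphs or in the absence of constraints, and ask whether separability can be removed. We measure how much of their results survives without it. Payoffs are positive, continuous and component-wise concave, each agent belongs to at most $\Delta$ links, and a deviation counts only if it multiplies the payoff of every deviator by more than $\rho$. Under positive externalities, the threshold on $\rho$ for guaranteed existence is $\frac{\e}{4}\Delta+O(1)$. The counter-examples are bipartite and unconstrained, while the matching existence result covers all hypergraphs, capacities and budgets. For non-decreasing payoffs with budgets, the threshold is $\frac14\Delta+O(1)$. For unconstrained games without externalities it is, up to logarithmic factors, $\sqrt\Delta$ on graphs and $\Delta$ on hypergraphs.
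\end{abstract}

\section{Introduction}

This paper determines how far a weighted network game with \emph{non-separable payoffs} can be from having a \emph{fully stable} network.

When links are changed one at a time, separability plays no role. Bich and Morhaim \cite{BM} show that pairwise stable weighted networks exist whenever payoffs are continuous and quasiconcave in each weight. Castera, Fixary and Laraki \cite{CFL} extend this to hypergraphs with capacities and budgets.

The situation changes when deviators may also weaken their other links, as they do in matching theory. For the resulting notion, full stability, \cite{CFL} proves existence for separable payoffs with positive externalities in two settings: quasiconcave games without constraints, and concave games on bipartite graphs. Its authors ask, in both settings, whether separability is needed. The question matters because separability excludes complementarities between links, such as a project that needs several partners.

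A counter-example alone would leave open that some network is always nearly fully stable, so that a modest switching cost would restore existence. We show that this is false, and we determine how the necessary tolerance grows with the number of links per agent.

\subsection{Contributions}

We consider positive, continuous and component-wise concave payoffs. A network is \emph{$\rho$-fully stable} if no deviation multiplies the payoff of every deviator by more than $\rho$. The \emph{threshold} of a class of games is the infimum of the $\rho\ge1$ such that every game in the class has a $\rho$-fully stable network. Table~\ref{tab} collects our bounds.

Our first contribution is the threshold under positive externalities, up to an additive constant. It equals $\e\Delta/4+O(1)$, where $\Delta$ is the maximum degree. The lower bound (Theorem~\ref{thm:lowerPE}) uses games that satisfy every hypothesis of \cite[Proposition 5.2 and Corollary 5.5]{CFL} except separability. The upper bound (Theorem~\ref{thm:upperPE}) holds on all hypergraphs with arbitrary capacities and budgets. Thus, once separability is dropped, odd cycles, large coalitions and constraints together add only a constant to the threshold. For non-decreasing payoffs with budgets, the same two theorems give $\Delta/4+O(1)$.

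Our second contribution concerns unconstrained games without externalities. On graphs, the threshold is $\sqrt\Delta$ up to a logarithmic factor (Theorems~\ref{thm:lowerGraph} and~\ref{thm:upperNE}). On hypergraphs with coalitions of unrestricted size, it is again almost linear (Theorem~\ref{thm:lowerHyp}). On graphs, positive externalities are therefore a source of instability in their own right. This contrasts with additive positive externalities, which preserve full stability \cite[Lemma 5.6]{CFL}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Payoffs & Structure & Lower bound & Upper bound\\
\midrule
positive externalities & hypergraphs, constraints & $\e(\Delta-1)/4$ & $\e\Delta/4+60$\\
non-decreasing & hypergraphs, constraints & $(\Delta+1)/4$ & $\Delta/4+4$\\
no externalities & graphs, no constraints & $\Omega(\sqrt\Delta/\ln\Delta)$ & $\e\sqrt{\Delta+1}$\\
no externalities & hypergraphs, no constraints & $\Omega(\Delta/\ln^5\Delta)$ & $\e\Delta/4+60$\\
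\bottomrule
\end{tabular}
\caption{Thresholds for positive, continuous, component-wise concave games of degree at most $\Delta$, for $\Delta\ge2$. The first three lower bounds hold on bipartite graphs, and the first one needs no constraints.}
\label{tab}
\end{table}

\subsection{Literature on Weighted Networks and Full Stability}

Pairwise stability is due to Jackson and Wolinsky \cite{JW}, and its weighted version to \cite{BM}. For linear payoffs without externalities, fully stable networks are provided by the theorems of Ba\"iou and Balinski \cite{BB} on bipartite graphs, and of Aharoni and Fleiner \cite{AF} on hypergraphs with unit budgets.

The closest work is \cite{CFL}. Its two counter-examples are separable: one relies on a negative externality, the other on non-concave payoffs in a triangle. Neither obstruction is present in our games. The later paper \cite{FCL} studies refinements of stability against changes of a single weight. We know of no earlier bounds on approximate full stability.

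\subsection{Literature on Approximate Stability}

Multiplicative relaxations of stability were studied for matchings by Arkin et al.\ \cite{Arkin} and Anshelevich, Das and Naamad \cite{ADN}, and for fractional matchings with linear utilities by Caragiannis et al.\ \cite{Car}. Kawase and Iwasaki \cite{KI} give upper and lower bounds for discrete many-to-one markets with additive or submodular utilities under various constraints. In their model, a hospital may recruit several doctors at once and there are no externalities, so their bounds and ours do not imply one another.

We borrow several ideas. Lemma~\ref{lem:matrix} adapts the many-player matching pennies game of Azrieli and Shmaya \cite[Section 4]{AS} to signals of variable magnitude. The proof of Lemma~\ref{lem:key} is inspired by the random-order proof of the Caro--Wei bound (see \cite{AlonSpencer}). The multipliers in Theorem~\ref{thm:upperPE} act like the admission cutoffs of \cite{AL}. Finally, Theorem~\ref{thm:upperNE} uses an approximate potential, a standard tool for approximate equilibria (see, e.g., \cite{CR}).

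\subsection{Outline}

Section~\ref{sec:rem} recalls the model. Section~\ref{sec:counter} defines approximate full stability and gives the counter-examples. Section~\ref{sec:exist} gives the existence results, and Section~\ref{sec:disc} lists the remaining gaps. The longer proofs are in Appendix~\ref{app}.

\section{Reminders on Constrained Network Games}\label{sec:rem}

We follow the notation of \cite{CFL}. Let $\N$ be a finite set of agents and $\E$ a set of nonempty subsets of $\N$, called \emph{edges}. A \emph{network} is a point of $X=[0,1]^\E$. We write $\E^i$ for the set of edges containing $i$, and $x=(x^i,x^{-i})$ for the weights inside and outside $\E^i$. The \emph{degree} of $(\N,\E)$ is $\max_i|\E^i|$, and its \emph{rank} is $\max_{C\in\E}|C|$.

\begin{definition}[Network game]
A network game $\Gamma=(\N,\E,u,\alpha,\beta)$ specifies payoffs $u_i:X\to\mathbb R$, capacities $\alpha_C\in[0,1]$ and budgets $\beta_i\in(0,+\infty]$. A network $x$ is \emph{feasible} if $x_C\le\alpha_C$ for all $C$ and $\sum_{C\ni i}x_C\le\beta_i$ for all $i$. The game is \emph{unconstrained} if all capacities are $1$ and all budgets are infinite.
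\end{definition}

The following assumptions are required of every agent $i$.

\begin{assumption}[\textbf{C0}] The payoff $u_i$ is continuous.\end{assumption}
\begin{assumption}[\textbf{C}] The payoff $u_i$ is concave in each weight when the others are fixed.\end{assumption}
\begin{assumption}[\textbf{PE}] Externalities are positive: $u_i$ is non-decreasing in $x^{-i}$ on $X$.\end{assumption}
\begin{assumption}[\textbf{NE}] There are no externalities: $u_i$ depends only on $x^i$.\end{assumption}
\begin{assumption}[\textbf{ND}] The payoff $u_i$ is non-decreasing in every weight.\end{assumption}

Both (NE) and (ND) imply (PE). A payoff is \emph{separable} if it is a sum of functions of one weight each, and \emph{multi-affine} if it is affine in each weight.

\begin{theorem*}[Castera--Fixary--Laraki {\cite[Proposition 5.2, Corollary 5.5]{CFL}}]
A separable game satisfying (C0), (C) and (PE) has a fully stable network if it is unconstrained or if $(\N,\E)$ is a bipartite graph.
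\end{theorem*}

\section{Approximate Full Stability: Definition and Counter-examples}\label{sec:counter}

We call a game \emph{regular} if it satisfies (C0) and (C) and all payoffs are strictly positive on $X$. For exact stability, positivity is only a normalization. For approximate stability, it fixes the origin from which gains are measured.

\begin{definition}[$\rho$-fully stable network]
Let $x$ and $y$ be feasible networks.
\begin{enumerate}
\item $y$ is a \emph{deviation of agent $i$} from $x$ if $y^i\le x^i$ and $y^{-i}=x^{-i}$.
\item $y$ is a \emph{deviation of the members of $C\in\E$} from $x$ if $y_C\ge x_C$, if $y_D\le x_D$ for every other edge $D$ that meets $C$, and if $y_D=x_D$ for every edge $D$ disjoint from $C$.
\end{enumerate}
The \emph{gain} of a deviator $i$ is $u_i(y)/u_i(x)$. For $\rho\ge1$, the network $x$ is \emph{$\rho$-fully stable} if in every deviation from $x$ some deviator has gain at most $\rho$.
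\end{definition}

The case $\rho=1$ is full stability \cite[Definition 4.1]{CFL}.\footnote{We make explicit that deviations respect capacities, and we impose (PE) on all of $X$ rather than only below feasible networks. Our counter-examples have unit capacities and are valid under either reading.}

\subsection{The Bipartite Case with Positive Externalities}

The construction has two ingredients. The first is a block of agents with two competing projects, in which every $\rho$-fully stable network visibly favors one project. The second is a way of coupling many blocks so that some block always has an overwhelming reason to switch. We begin with the coupling.

\begin{lemma}\label{lem:matrix}
Let $0<\gamma\le1\le L$. There is a skew-symmetric matrix $M$ with entries in $\{-1,0,1\}$, of order $n=O(L^4/\gamma^8)$, such that no $s\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:forbidden}
\gamma\le|s_t|\le1\quad\text{and}\quad \sign(s_t)(Ms)_t\ge-L\qquad\text{for all }t.
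\end{equation}
\end{lemma}

\begin{proof}
Let $m=\lfloor48L^2/\gamma^4\rfloor+1$. By Alon, Babai and Itai \cite{ABI}, there is an $N\times m$ matrix $G$ with $N=O(m^2)$ such that the entries of a uniformly random row are four-wise independent uniform signs. Its columns are orthogonal, so $N\ge m$. For $v\in\mathbb R^m$, a random coordinate $Z$ of $Gv$ satisfies $\mathbb EZ^2=\|v\|_2^2$ and $\mathbb EZ^4\le3\|v\|_2^4$. H\"older's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ then gives $\|Gv\|_1\ge N\|v\|_2/\sqrt3$. Set
\[
M=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad n=N+m\le2N.
\]
Suppose that $s$ satisfies \eqref{eq:forbidden}. Then $\|Ms\|_1\ge N\gamma\sqrt{m/3}$. Moreover, $s_t(Ms)_t\ge\gamma|(Ms)_t|-2L$ for all $t$. This is clear when $s_t(Ms)_t\ge0$, and otherwise it follows from $|(Ms)_t|\le L$. Summing over $t$ gives
\[
0=s^\top Ms\ge N\bigl(\gamma^2\sqrt{m/3}-4L\bigr)>0,
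\]
a contradiction.
\end{proof}

We use $M$ as follows. Given disjoint sets of edges $A_1,B_1,\dots,A_n,B_n$ and, for each such set $S$, a positive function $F_S$ of the weights in $S$, define
\begin{equation}\label{eq:PQ}
P_t=\prod_{t':M_{tt'}=1}F_{A_{t'}}\prod_{t':M_{tt'}=-1}F_{B_{t'}},\qquad
Q_t=\prod_{t':M_{tt'}=1}F_{B_{t'}}\prod_{t':M_{tt'}=-1}F_{A_{t'}}.
\end{equation}
These functions do not depend on the weights in $A_t\cup B_t$, and
\begin{equation}\label{eq:ratio}
\ln(P_t/Q_t)=\sum_{t'}M_{tt'}\ln(F_{A_{t'}}/F_{B_{t'}}).
\end{equation}

\begin{theorem}\label{thm:lowerPE}
Let $k\ge1$ be an integer and $\rho\ge1$.
\begin{enumerate}
\item If $\rho<\rho_k:=\dfrac{(k+1)^{k+1}}{2k^k}$, there is a regular unconstrained game satisfying (PE) with no $\rho$-fully stable network.
\item If $\rho<(k+1)/2$, there is a regular game satisfying (ND), with unit capacities and budgets, with no $\rho$-fully stable network.
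\end{enumerate}
In both cases the graph is a disjoint union of copies of $K_{2k,2k}$, so it is bipartite of degree $2k$.
\end{theorem}

Since $\rho_k=\frac k2(1+\frac1k)^{k+1}>\e k/2$, the choice $k=\lfloor\Delta/2\rfloor$ gives the first two lower bounds in Table~\ref{tab}.

\begin{proof}
A \emph{block} is a copy of $K_{2k,2k}$ whose edges are split into two $k$-regular spanning subgraphs $A$ and $B$. Write $A(i)$ and $B(i)$ for the edges of each kind at $i$, and set
\[
a=\min_{C\in A}x_C,\qquad b=\min_{C\in B}x_C,\qquad W_S=\prod_{C\in S}\xi_C\quad(S=A,B).
\]
Here $\xi_C\in[\eta,2]$ is an increasing affine function of $x_C$, and $\eta\in(0,1/2)$; both are specified below. The payoffs in a block involve two parameters $P,Q>0$. In each case we find $\gamma_0\in(0,1)$, independent of $P$ and $Q$, such that every $\rho$-fully stable network of the block satisfies
\begin{equation}\label{eq:block}
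PW_A\ge QW_B\ \Rightarrow\ a-b\ge\gamma_0,\qquad PW_A\le QW_B\ \Rightarrow\ b-a\ge\gamma_0.
\end{equation}
By symmetry, it suffices to prove the first implication. In Steps 1 and 2, let $x$ be $\rho$-fully stable with $PW_A\ge QW_B$, and let $C=\{i,j\}\in A$ have weight $a$.

\medskip\noindent\emph{Step 1. The block for part 1.}
Choose $\eta$ so small that $\rho'=\rho/(1-\eta)^{k+1}<\rho_k$. Let $\xi_D=\eta+(1-2\eta)x_D$, and give each agent $v$ the payoff
\[
u_v=PW_A\prod_{D\in B(v)}(1-\xi_D)+QW_B\prod_{D\in A(v)}(1-\xi_D).
\]
Let $g$ be the smallest $\xi_D$ in the block. Then $u_v(x)\le2PW_A(1-g)^k$ for all $v$. Let $i$ and $j$ raise $x_C$ to $1$ and set all weights in $B(i)\cup B(j)$ to $0$. Each of them obtains at least $PW_A(1-\eta)^{k+1}/\xi_C$, where $W_A$ and $\xi_C$ are evaluated at $x$. Stability therefore requires
\[
\xi_C(1-g)^k\ge\frac1{2\rho'}.
\]
On the other hand, $g(1-g)^k\le k^k/(k+1)^{k+1}=1/(2\rho_k)$. Hence
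\[
\xi_C-g\ge\gamma_0:=\frac1{2\rho'}-\frac1{2\rho_k}>0.
\]
Since $\xi_C$ is minimal in $A$, the value $g$ is attained in $B$, and $a-b\ge\xi_C-g\ge\gamma_0$.

\medskip\noindent\emph{Step 2. The block for part 2.}
Put $\omega=(2\rho-1)/k\in(0,1)$, $a_0=4^{-k}/(2\rho)$ and $\eta=(1-\omega)a_0/2$. Let $\xi_D=\eta+x_D$, and give every agent of the block the payoff $PW_A+QW_B$. At $x$, this is at most $2PW_A$.

We first show that $a\ge a_0$. We may assume that $a<1/2$. Let $i$ and $j$ raise $x_C$ to $1/2$ and halve all their other weights. This is feasible, and it multiplies $W_A$ by at least $4^{-(k-1)}/(2(\eta+a))$. Both gains are at least $4^{-k}/(\eta+a)$, so $\eta+a\ge2a_0$ and $a\ge a_0$.

Now let $i$ and $j$ instead set all weights in $B(i)\cup B(j)$ to $0$. This frees at least $kb$ of each budget, so they can raise $x_C$ to $a+kb$. Both gains are at least $\frac12\bigl(1+kb/(\eta+a)\bigr)$. Hence $b\le\omega(\eta+a)$, and
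\[
a-b\ge(1-\omega)a_0-\eta=\eta=:\gamma_0.
\]

\medskip\noindent\emph{Step 3. Coupling the blocks.}
Apply Lemma~\ref{lem:matrix} with $\gamma=\gamma_0/2$ and $L=2k^2\ln(2/\eta)$. As $|A|=|B|=2k^2$, we always have $|\ln(W_A/W_B)|\le L$. Take $n$ disjoint blocks $(A_t,B_t)$, set $F_S=1+\min_{D\in S}x_D$, and use in block $t$ the parameters $P_t,Q_t$ of \eqref{eq:PQ}.

Each payoff is a sum of two products of positive continuous factors. In each product, a given weight enters at most one factor, and that factor is concave in it. So the game is regular. The only decreasing factors are the $1-\xi_D$ of Step 1, which involve the agent's own edges. Thus (PE) holds in part 1 and (ND) holds in part 2.

Suppose that $x$ is $\rho$-fully stable, and let $s_t=\ln(F_{A_t}/F_{B_t})\in[-1,1]$. Deviations within block $t$ do not change $P_t$ or $Q_t$, so \eqref{eq:block} applies. If $P_tW_{A_t}\ge Q_tW_{B_t}$, then $s_t\ge\gamma_0/2$, and \eqref{eq:ratio} gives $(Ms)_t=\ln(P_t/Q_t)\ge-L$. Otherwise, $s_t\le-\gamma_0/2$ and $(Ms)_t\le L$. So $s$ satisfies \eqref{eq:forbidden}, which is impossible.
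\end{proof}

\begin{remark}
For $k=1$, part 1 gives unconstrained games on disjoint $4$-cycles with no $\rho$-fully stable network, for any given $\rho<2$. This answers negatively the question that closes \cite[Section 5.1]{CFL}. It also explains why we assume (C). Raising all payoffs to a power $p$ preserves (C0), (PE) and component-wise quasiconcavity, and turns $\rho$ into $\rho^p$. Under quasiconcavity alone, the threshold is therefore infinite already in degree $2$.
\end{remark}

\subsection{Two Counter-examples without Externalities}

Under (NE), an agent can react only to edges that contain it. On a hypergraph, we can still couple blocks by enlarging the coalitions.

\begin{theorem}\label{thm:lowerHyp}
For every $\rho\ge1$, there is a regular, multi-affine, unconstrained game satisfying (NE), of degree $O(\rho\ln^5(2\rho))$ and rank $O(\ln^4(2\rho))$, with no $\rho$-fully stable network.
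\end{theorem}

\begin{proof}[Sketch of proof]
Each block is replaced by one agent, who belongs to all edges and chooses between two groups of them. Everyone else gains a large factor when a very small weight in these groups is raised, so the chosen group has no very small weight. The other group has small total weight, since otherwise the agent would cut it. Lemma~\ref{lem:matrix} then applies. See Appendix~\ref{app:hyp} for the complete argument.
\end{proof}

On a graph, information has to be carried by intermediaries, which requires a much larger degree.

\begin{theorem}\label{thm:lowerGraph}
For every $\rho\ge1$, there is a regular, multi-affine, unconstrained game satisfying (NE), on a complete bipartite graph of degree $O(\rho^2\ln^2(2\rho))$, with no $\rho$-fully stable network.
\end{theorem}

\begin{proof}[Sketch of proof]
Two agents play matching pennies and observe each other through relays. A relay gains little from correcting one wrong report. We therefore let many pairs share the same relays, whose payoffs are products over the pairs. Since a relay may lower many links at once, it tolerates few wrong reports in total. Some pair is then accurately informed, and it cannot be stable. See Appendix~\ref{app:graph} for the complete argument.
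\end{proof}

Solving for $\rho$ in terms of the degree gives the last two lower bounds in Table~\ref{tab}.

\section{Approximate Full Stability: Existence Results}\label{sec:exist}

We now show that these counter-examples are close to the worst possible. For $a,b\in[0,1]$, let $\pi(a,b)$ equal $a/b$ if $a<b$, $1$ if $a=b$, and $(1-a)/(1-b)$ if $a>b$. Every non-negative, component-wise concave function $u$ on $[0,1]^n$ satisfies
\begin{equation}\label{eq:basic}
u(x)\ge u(y)\prod_{j=1}^n\pi(x_j,y_j).
\end{equation}
For $n=1$, this follows by writing $x$ as a convex combination of $y$ and an endpoint of $[0,1]$. In general, change one coordinate at a time. Also, since $1-s\ge(3/4)^{4s}$ on $[0,1/4]$,
\begin{equation}\label{eq:tenth}
x\in[0,\tfrac14]^n\ \text{ and }\ \sum_jx_j\le2\quad\Longrightarrow\quad\prod_j(1-x_j)\ge(3/4)^8>\tfrac1{10}.
\end{equation}

\subsection{The Hypergraphic Case with Constraints and with Positive Externalities}

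The main step concerns a single agent. It says that an agent who has spent a suitable total weight cannot have a very large gain available on every link that it uses.

\begin{lemma}\label{lem:key}
Let $u:[0,1]^n\to(0,\infty)$ be continuous and component-wise concave, and let $x\in[0,1]^n$ have total weight $m=\sum_jx_j>0$. Suppose that for each $j$ with $x_j>0$ there is $y^j\in[0,1]^n$ such that
\[
y^j_l\le x_l\ \text{ for all }l\ne j,\qquad u(y^j)\ge\lambda u(x).
\]
\begin{enumerate}
\item If $x\in[0,1/4]^n$, $m\le2$, and either $m=2$ or every $y^j$ has total weight at most $m$, then $\lambda\le\e n/4+60$.
\item If $u$ is non-decreasing and every $y^j$ has total weight at most $m$, then $\lambda\le n/4+4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch of proof]
Let each weight decay as $x_l\e^{-x_lt}$. By concavity, the point $y^j$ gives a lower bound on the payoff lost through the decay of weight $j$. Up to lower-order terms, this loss is at least $4\lambda u(x)x_j^2/(\e m^2)$ in case 1, and $\e$ times as much in case 2. The total loss is at most $u(x)$, while $\sum_jx_j^2\ge m^2/n$. See Appendix~\ref{app:key} for the complete argument.
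\end{proof}

\begin{theorem}\label{thm:upperPE}
Let $\Gamma$ be a regular game of degree at most $\Delta$, with arbitrary capacities and budgets.
\begin{enumerate}
\item Under (PE), $\Gamma$ has an $(\e\Delta/4+60)$-fully stable network.
\item Under (ND), $\Gamma$ has a $(\Delta/4+4)$-fully stable network.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho$ be the announced factor. We introduce auxiliary capacities and budgets. In case 1, let $\bar\alpha_C=\min(\alpha_C,1/4)$ and $\bar\beta_i=\min(\beta_i,2)$. In case 2, let $\bar\alpha_C=\alpha_C$ and $\bar\beta_i=\min(\beta_i,\Delta+1)$. For $i\in C$ and $x\in X$, define
\[
g_{i,C}(x)=\max\Bigl\{\frac{u_i(y,x^{-i})}{u_i(x)}:\ y\in[0,1]^{\E^i},\ y_C\le\alpha_C,\ \sum_Dy_D\le\beta_i,\ y_D\le x_D\text{ for }D\ne C\Bigr\}.
\]
This function is continuous: substituting $\min(y_D,x_D)$ for $y_D$, $D\neq C$, turns it into a maximum over a fixed compact set. Let $\Lambda>\rho$ be strictly larger than all values of all the $g_{i,C}$, and write $m_i(x)=\sum_{C\ni i}x_C$.

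On $\prod_C[0,\bar\alpha_C]\times[\rho,\Lambda]^\N$, consider the map
\[
x_C\mapsto x_C+\min_{i\in C}\bigl(g_{i,C}(x)-\lambda_i\bigr),\qquad
\lambda_i\mapsto\lambda_i+m_i(x)-\bar\beta_i,
\]
followed by the projection of each coordinate onto its interval. Brouwer's theorem gives a fixed point $(x,\lambda)$. It satisfies:
\begin{enumerate}
\item[(a)] if $x_C>0$, then $g_{i,C}(x)\ge\lambda_i$ for all $i\in C$;
\item[(b)] if $x_C<\bar\alpha_C$, then $g_{i,C}(x)\le\lambda_i$ for some $i\in C$;
\item[(c)] $m_i(x)\le\bar\beta_i$, with equality if $\lambda_i>\rho$.
\end{enumerate}
For (c), note that $m_i(x)>\bar\beta_i$ would force $\lambda_i=\Lambda$, and then $m_i(x)=0$ by (a). In particular, $x$ is feasible.

Suppose that $\lambda_i>\rho$ for some $i$. By (c), either $m_i(x)=\beta_i$, or we are in case 1 and $m_i(x)=2$. By (a), Lemma~\ref{lem:key} applies to $u_i(\cdot,x^{-i})$ at $x^i$, with the maximizers defining the $g_{i,C}(x)$. It gives $\lambda_i\le\rho$, a contradiction. Hence $\lambda_i=\rho$ for all $i$.

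It remains to check stability. A deviation of one agent has gain at most $10$ in case 1, by \eqref{eq:basic} and \eqref{eq:tenth}, and at most $1$ in case 2. Now let $y$ be a deviation of the members of $C$. For $i\in C$ we have $y^{-i}\le x^{-i}$, so (PE) gives
\[
u_i(y)\le u_i(y^i,x^{-i})\le g_{i,C}(x)\,u_i(x).
\]
If $x_C<\bar\alpha_C$, some member has gain at most $\rho$ by (b). If $x_C=\alpha_C$, then $y^i\le x^i$ and the bound for one agent applies. Otherwise we are in case 1 with $x_C=1/4$, and \eqref{eq:basic} and \eqref{eq:tenth} bound every member's gain by $40\le\rho$.
\end{proof}

\subsection{The Case without Constraints and without Externalities}

Without externalities, lowering a weight can hurt only the members of that edge. This yields a potential function, and a better bound when coalitions are small.

\begin{theorem}\label{thm:upperNE}
Let $\Gamma$ be a regular unconstrained game satisfying (NE), of degree at most $\Delta$ and rank at most $r$. Every maximizer of
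\[
\Phi(x)=\sum_{i\in\N}\ln u_i(x)-\sum_{C\in\E}(|C|-1)\ln x_C
\]
over $[\frac1{\Delta+1},1]^\E$ is $\e(\Delta+1)^{1-1/r}$-fully stable. On graphs, the factor is $\e\sqrt{\Delta+1}$.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(\Delta+1)$, and let $x$ be a maximizer, which exists by compactness. Suppose that $y$ is a deviation in which every deviator has gain greater than $\e(\Delta+1)^{1-1/r}$. Let $S$ be the set of deviators, and set $z_D=\max(y_D,\varepsilon)$. Since all weights of $x$ are at least $\varepsilon$, the network $z$ is a deviation of the same kind.

For $i\in S$, (NE) and \eqref{eq:basic} give $u_i(z)\ge(1-\varepsilon)^\Delta u_i(y)\ge u_i(y)/\e$. So, from $x$ to $z$, the term $\ln u_i$ increases by more than $(1-1/r)\ln(\Delta+1)$.

For $j\notin S$, no edge containing $j$ is raised, and \eqref{eq:basic} gives
\[
\ln u_j(z)-\ln u_j(x)\ge-\sum_{D\ni j}\ln(x_D/z_D).
\]
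A lowered edge $D$ meets $S$, so it has at most $|D|-1$ members outside $S$. Their losses are therefore offset by the increase of the terms $-(|D|-1)\ln x_D$.

Finally, if an edge is raised, it is the edge $S$, and its term decreases by at most $(|S|-1)\ln(\Delta+1)$. Altogether,
\[
\Phi(z)-\Phi(x)>\bigl(|S|(1-1/r)-(|S|-1)\bigr)\ln(\Delta+1)\ge0,
\]
because $|S|\le r$. This contradicts the choice of $x$.
\end{proof}

\section{Discussion}\label{sec:disc}

Every regular game has a network that is exactly stable against changes of a single weight \cite[Theorem 3.3]{CFL}. Under positive externalities, allowing deviators to lower their other links moves the threshold from $1$ to $\e\Delta/4+O(1)$. Removing externalities does not bring it back to a constant, even on bipartite graphs without constraints.

Some gaps remain. We have not optimized the additive constants in Theorem~\ref{thm:upperPE}, and we do not know whether $\rho_k$ is the exact threshold in degree $2k$. Without externalities, our bounds differ by logarithmic factors. The exponent $1-1/r$ of Theorem~\ref{thm:upperNE} is optimal for $r=2$, but we have not shown this for any fixed $r\ge3$. The proof of that theorem also keeps a minimum weight on every link, which budgets may forbid. For graphs with budgets and no externalities, we only know that the threshold lies between $\Omega(\sqrt\Delta/\ln\Delta)$ and $\e\Delta/4+60$.

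\appendix
\section{Omitted Proofs}\label{app}

In the first two proofs we set $\delta=1/(4\rho)$ and use the following fact:
\begin{equation}\label{eq:raise}
0\le c\le\delta\ \text{ and }\ 0\le w<\delta\quad\Longrightarrow\quad c+1>2\rho\,(c+w).
\end{equation}
For a group $S$ of $k$ weights $(x_j)_{j\in S}$, we write
\[
W_S=\prod_{j\in S}(\delta+x_j),\qquad H_S=\prod_{j\in S}(1-x_j/2).
\]
For any two such groups $S$ and $S'$,
\begin{equation}\label{eq:range}
(\delta/2)^k\le W_SH_{S'}\le(1+\delta)^k,\qquad H_S\le\exp\Bigl(-\frac12\sum_{j\in S}x_j\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lowerHyp}}\label{app:hyp}

Let $k=\lceil64\rho\ln(2\rho)\rceil$. Take $M$ from Lemma~\ref{lem:matrix} with $\gamma=1/3$ and $L=\ln(8\rho+2)/\ln8$, so that $n=O(\ln^4(2\rho))$.

There are $n$ \emph{hubs} $t=1,\dots,n$, and $2kn$ further agents, split into groups $A_1,B_1,\dots,A_n,B_n$ of size $k$. Each further agent $j$ belongs to a single edge $\{1,\dots,n,j\}$, of weight $x_j$, and has payoff $\delta+x_j$. The degree is $2kn$ and the rank is $n+1$, as required. Define $P_t$ and $Q_t$ by \eqref{eq:PQ} with
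\[
F_S=\prod_{j\in S}\frac{\delta/8+x_j}{\delta+x_j}\in[8^{-k},1],
\]
and give hub $t$ the payoff
\[
u_t=\Bigl(\prod_{t'\ne t}W_{A_{t'}}W_{B_{t'}}\Bigr)\bigl(P_tW_{A_t}H_{B_t}+Q_tW_{B_t}H_{A_t}\bigr).
\]
After cancellation, each of the two terms of $u_t$ is a product of one positive affine factor per edge. For $j\notin A_t\cup B_t$, this factor is $\delta+x_j$ or $\delta/8+x_j$. So the game is regular and multi-affine. It satisfies (NE) because hubs belong to all edges.

Suppose that $x$ is $\rho$-fully stable, and put $s_t=\ln(F_{A_t}/F_{B_t})/(k\ln8)\in[-1,1]$. Fix $t$, and assume that the first term of $u_t$ is at least half of $u_t(x)$.

If $x_j<\delta$ for some $j\in A_t$, raise $x_j$ to $1$. By \eqref{eq:raise}, hub $t$ has gain greater than $\rho$, and every other member of the edge has gain greater than $2\rho$. Hence $x_j\ge\delta$ on $A_t$, and $F_{A_t}\ge2^{-k}$.

If hub $t$ sets all weights in $B_t$ to $0$, its gain is at least $1/(2H_{B_t})$. By \eqref{eq:range}, it follows that $\sum_{j\in B_t}x_j\le2\ln(2\rho)\le k\delta/8$. The inequality of arithmetic and geometric means gives
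\[
F_{B_t}\le\prod_{j\in B_t}\Bigl(\frac18+\frac{x_j}\delta\Bigr)\le4^{-k}.
\]
Thus $s_t\ge1/3$. Moreover, $P_tW_{A_t}H_{B_t}\ge Q_tW_{B_t}H_{A_t}$ and \eqref{eq:range} give $\ln(P_t/Q_t)\ge-k\ln(8\rho+2)$. By \eqref{eq:ratio}, this says that $(Ms)_t\ge-L$.

If the second term of $u_t$ is the larger one, we obtain symmetrically $s_t\le-1/3$ and $(Ms)_t\le L$. So $s$ satisfies \eqref{eq:forbidden}, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lowerGraph}}\label{app:graph}

\paragraph{Step 1. The game.} Set
\[
\eta=\frac{\delta^2}{40},\qquad\theta=\frac1{2\ln(20/\delta)},\qquad k=\Bigl\lceil\frac{8\ln(2\rho)}{\theta\eta}\Bigr\rceil=O(\rho^2\ln^2(2\rho)).
\]
The graph is $K_{4k,4k}$. One side consists of $2k$ pairs of \emph{hubs} $(\nu,1),(\nu,2)$, for $\nu=1,\dots,2k$. The other side consists of \emph{relays}, split into four groups $A_1,B_1,A_2,B_2$ of size $k$. For a relay $j\in A_t\cup B_t$, let $x_{\nu j}$ be the weight of its edge to $(\nu,t)$, and $z_{\nu j}$ the weight of its edge to the other hub of pair $\nu$. Its payoff is
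\[
u_j=\prod_\nu\varphi(x_{\nu j},z_{\nu j}),\qquad\varphi(x,z)=xz+\delta(\delta+x)(1-z/2).
\]
The function $\varphi$ has three properties.
\begin{enumerate}
\item[(R1)] If $x<\delta$, then $\varphi(1,z)>2\rho\,\varphi(x,z)$, by \eqref{eq:raise}.
\item[(R2)] If $x\ge\delta>z$, then $\varphi(x,1)>\rho\,\varphi(x,z)$, since $\varphi(x,1)\ge x$ and $\varphi(x,z)\le3\delta x$.
\item[(R3)] If $x\le\eta$, then $\varphi(x,z)/\varphi(x,0)\le1-z/2+z/40\le\e^{-z/4}$.
\end{enumerate}
To define the payoffs of pair $\nu$, we drop the index $\nu$. For a group $S$, let $W_S$ and $H_S$ be the functions of the $x_j$ defined above, and let
\[
V_S=\prod_{j\in S}(\delta+z_j),\qquad F_S=\prod_{j\in S}\frac{\eta+z_j}{\delta+z_j}.
\]
The two hubs have payoffs
\begin{align*}
u_{(\nu,1)}&=V_{A_2}V_{B_2}\bigl(F_{B_2}W_{A_1}H_{B_1}+F_{A_2}W_{B_1}H_{A_1}\bigr),\\
u_{(\nu,2)}&=V_{A_1}V_{B_1}\bigl(F_{A_1}W_{A_2}H_{B_2}+F_{B_1}W_{B_2}H_{A_2}\bigr).
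\end{align*}
In each term, every weight $z_j$ incident to the hub enters through one factor $\delta+z_j$ or $\eta+z_j$. The game is regular and multi-affine, and it satisfies (NE). Suppose that it has a $\rho$-fully stable network.

\paragraph{Step 2. Some pair is accurately informed.}
Call relay $j$ \emph{faulty for $\nu$} if $x_{\nu j}\le\eta<z_{\nu j}$. If $j$ is faulty for $f$ pairs, it can set the $f$ corresponding weights $z_{\nu j}$ to $0$. By (R3), its gain is at least $\e^{\eta f/4}$, so $f\le4\ln\rho/\eta$. There are $4k$ relays and $2k$ pairs. Hence some pair $\nu$ has at most $8\ln\rho/\eta\le\theta k$ faulty relays. We fix this pair.

\paragraph{Step 3. Each hub's choice reaches the other hub.}
Say that hub $t$ \emph{selects} $S\in\{A_t,B_t\}$ if the term containing $W_S$ is at least half of its payoff. Each hub selects at least one group. Suppose that hub $t$ selects $S$, and let $S'$ be its other group.

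Let $j\in S$. If $x_j<\delta$, raising $x_j$ to $1$ gives a gain greater than $\rho$ to hub $t$, by \eqref{eq:raise}, and to the relay, by (R1). So $x_j\ge\delta$. If $z_j<\delta$, raising $z_j$ to $1$ gives a gain greater than $\rho$ to the other hub, by \eqref{eq:raise}, and to the relay, by (R2). So $z_j\ge\delta$. It follows that $F_S\ge2^{-k}$.

By setting $x_j=0$ for all $j\in S'$, hub $t$ obtains a gain of at least $1/(2H_{S'})$. Hence $\sum_{j\in S'}x_j\le2\ln(2\rho)$, and at most $2\ln(2\rho)/\eta\le\theta k$ relays in $S'$ have $x_j>\eta$. By Step 2, at least $(1-2\theta)k$ relays in $S'$ have $z_j\le\eta$. Each of them contributes a factor at most $2\eta/\delta=\delta/20$ to $F_{S'}$, and the other factors are at most $1$. Therefore
\[
F_{S'}\le(\delta/20)^{(1-2\theta)k}=(\e\delta/20)^k,
\qquad
\frac{F_S}{F_{S'}}\ge\Bigl(\frac{10}{\e\delta}\Bigr)^k>\Bigl(\frac{2(1+\delta)}\delta\Bigr)^k.
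\]
By \eqref{eq:range}, in the payoff of the other hub, the term containing $F_S$ is strictly larger than the term containing $F_{S'}$.

\paragraph{Step 4. Conclusion.}
If hub 1 selects $A_1$, then hub 2 selects $A_2$, and so hub 1 selects only $B_1$. If hub 1 selects $B_1$, then hub 2 selects $B_2$, and so hub 1 selects only $A_1$. Both cases are contradictory. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\paragraph{Step 1. Reductions.}
A coordinate with $x_l=0$ vanishes in every $y^j$, so we delete it and assume that all $x_l>0$. The tensor-product Bernstein polynomials of $u$ converge uniformly to $u$. They are positive and component-wise concave, and they are non-decreasing if $u$ is. They satisfy the hypotheses with values of $\lambda$ tending to the given one. We may therefore assume that $u$ is smooth.

We may also assume that $\lambda>60$ in case 1 and $\lambda>4$ in case 2. Put $\varepsilon=10/\lambda$ in case 1 and $\varepsilon=1/\lambda$ in case 2, so that $\varepsilon<1/4$. Let $\varepsilon'=\varepsilon/(1-\varepsilon)$. For each $j$, define
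\[
d_j=y^j_j,\qquad\sigma_j=m-\sum_{l\ne j}y^j_l\in(0,m],\qquad
R_j=\begin{cases}\displaystyle\prod_{l\ne j}\frac{1-x_l}{1-y^j_l}&\text{in case 1,}\\[2mm]1&\text{in case 2.}\end{cases}
\]
The condition that $y^j$ has total weight at most $m$ reads $d_j\le\sigma_j$. In all cases, $d_j\le\min(1,m)$.

\paragraph{Step 2. All weights are small.}
For every $z$ with $0<z_l\le x_l$ for all $l$, we have
\begin{equation}\label{eq:transfer}
u(d_j,z_{-j})\ge\lambda u(x)\,R_j\prod_{l\ne j}\min\bigl(1,z_l/y^j_l\bigr),
\end{equation}
where $z_l/0=+\infty$. In case 1, this follows from \eqref{eq:basic}, because
\[
\pi(z_l,y^j_l)\ge\min\bigl(1,z_l/y^j_l\bigr)\frac{1-x_l}{1-y^j_l}.
\]
In case 2, first replace $z_l$ by $\min(z_l,y^j_l)$ using monotonicity, and then apply \eqref{eq:basic}.

Take $z=x$. Since $R_j\ge1/10$ in case 1 by \eqref{eq:tenth}, we get $u(d_j,x_{-j})\ge u(x)/\varepsilon>4u(x)$ in both cases. Lowering $x_j$ multiplies $u$ by at most $4/3$ in case 1 and by at most $1$ in case 2. Hence $d_j>x_j$, and \eqref{eq:basic} yields
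\begin{equation}\label{eq:small}
x_j\le\varepsilon d_j\le\varepsilon\min(1,m),\qquad c:=\sum_j\frac{x_j^2}{d_j-x_j}\le\varepsilon'm.
\end{equation}
In case 1, using $x_l\le\varepsilon$ and $\sigma_j\le2$, we also obtain
\begin{equation}\label{eq:R}
\ln R_j=-\sum_{l\ne j}\int_{y^j_l}^{x_l}\frac{ds}{1-s}\ge-\frac{\sigma_j}{1-\varepsilon}\ge-\sigma_j-2\varepsilon'.
\end{equation}

\paragraph{Step 3. Letting the weights decay.}
For $t\ge0$, let $z_l(t)=x_l\e^{-x_lt}$ and $h(t)=u(z(t))$. Concavity in coordinate $j$ gives
\[
\partial_ju(z)\ge\frac{u(d_j,z_{-j})-u(z)}{d_j-z_j}\ge\frac{u(d_j,z_{-j})}{d_j}-\frac{u(z)}{d_j-x_j}.
\]
Since $-h'=\sum_jx_jz_j\,\partial_ju(z)$, it follows that
\[
-h'(t)+c\,h(t)\ge\sum_j\frac{x_jz_j(t)}{d_j}\,u(d_j,z_{-j}(t)).
\]
Multiply by $\e^{-ct}$ and integrate over $[0,\infty)$. As $h>0$, the left side contributes at most $h(0)=u(x)$. Define $\tau_{jl}\in[0,+\infty]$ by $y^j_l=x_l\e^{-x_l\tau_{jl}}$ for $l\ne j$. Then \eqref{eq:transfer} gives
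\begin{equation}\label{eq:master}
1\ge\lambda\sum_jx_j^2\,\frac{R_jI_j}{d_j},
\end{equation}
where
\[
I_j=\int_0^\infty\e^{-\psi_j(t)}\,dt,\qquad\psi_j(t)=(c+x_j)t+\sum_{l\ne j}x_l(t-\tau_{jl})^+.
\]

\paragraph{Step 4. Estimating the integrals.}
Let $T$ be an exponential random variable of rate $\theta=m/2$. By \eqref{eq:small}, $\theta\ge x_l$ for all $l$, so
\[
\mathbb E\bigl[x_l(T-\tau_{jl})^+\bigr]=\frac{x_l\e^{-\theta\tau_{jl}}}\theta\le\frac{y^j_l}\theta.
\]
Using \eqref{eq:small} again,
\[
\mathbb E\,\psi_j(T)\le\frac{2(c+x_j+m-\sigma_j)}m\le4\varepsilon'+2-\frac{2\sigma_j}m.
\]
Jensen's inequality now gives
\begin{equation}\label{eq:I}
I_j=\frac1\theta\,\mathbb E\,\e^{\theta T-\psi_j(T)}\ge\frac2m\exp\Bigl(\frac{2\sigma_j}m-1-4\varepsilon'\Bigr).
\end{equation}

\paragraph{Step 5. Conclusion.}
In case 1, let $a=2/m-1\ge0$. We have $d_j\le1$, and either $a=0$ or $d_j\le\sigma_j$. Hence
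\[
\e^{a\sigma_j}\ge1+a\sigma_j\ge(1+a)d_j=2d_j/m.
\]
Together with \eqref{eq:R} and \eqref{eq:I}, this gives
\[
\frac{R_jI_j}{d_j}\ge\frac2{\e m}\cdot\frac{\e^{a\sigma_j}}{d_j}\,\e^{-6\varepsilon'}\ge\frac4{\e m^2}\,\e^{-6\varepsilon'}.
\]
In case 2, we have $\exp(2\sigma_j/m-1)\ge2\sigma_j/m\ge2d_j/m$, so $R_jI_j/d_j\ge4\e^{-4\varepsilon'}/m^2$.

Substituting in \eqref{eq:master} and using $\sum_jx_j^2\ge m^2/n$, we obtain
\[
\lambda\exp\Bigl(-\frac{60}{\lambda-10}\Bigr)\le\frac{\e n}4\quad\text{in case 1},\qquad
\lambda\exp\Bigl(-\frac4{\lambda-1}\Bigr)\le\frac n4\quad\text{in case 2}.
\]
For $0<b<\lambda$, convexity of $s\mapsto1/s$ gives $\ln\frac\lambda{\lambda-b}\ge\frac b{\lambda-b/2}$. With $b=60$ and $b=4$, this shows that the two left sides are at least $\lambda-60$ and $\lambda-4$, respectively. \qed

\end{document}
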